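# Distance Approximation to Monotonicity in Time Polynomial in log n and 1/δ

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance of a function $f:[n]\to\Re$ to monotonicity is the fraction of its values that must be changed to make it non-decreasing. Parnas, Ron and Rubinfeld approximated this distance within a factor of 2, plus an additive error $\delta$, in time polynomial in $\log n$ and $1/\delta$. Saks and Seshadhri removed the factor of 2, at the price of a factor $(1/\delta)^{O(1/\delta)}$ in the running time.

We show that neither loss is necessary: the distance can be approximated within an additive error $\delta$ in time $(\log n/\delta)^{O(1)}$. Equivalently, the length of the longest increasing subsequence can be estimated within $\delta n$ in this time. The algorithm is recursive, and uses many inaccurate calls to find the few places at which accurate calls are needed.

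## 1 Introduction

A *distance approximation* algorithm estimates, from a few queries, how much of an object must be modified for it to have a given property. Parnas, Ron and Rubinfeld [PRR04] formalized this task together with *tolerant testing*. Their main theorem concerns the relative distance $\epsilon_{\rm mon}(f)$ of $f:[n]\to\Re$ to monotonicity. With $\tilde O((\log n)^7/\delta^4)$ queries they obtain an estimate satisfying
$$\tfrac12\epsilon_{\rm mon}(f)-\delta\le\hat\epsilon\le\epsilon_{\rm mon}(f)+\delta .$$

The factor of 2 is a real limitation. The longest non-decreasing subsequence (LIS) of $f$ has length $(1-\epsilon_{\rm mon}(f))n$, so this guarantee does not separate an LIS of length $n/2$ from one of length 1. Saks and Seshadhri [SS17] achieved a purely additive error in time $(1/\delta)^{O(1/\delta)}(\log n)^{O(1)}$. That bound is no longer sublinear when $\delta=1/\log n$. Here we obtain a purely additive error with a polynomial dependence on both parameters.

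### 1.1 Our Results

**Theorem 1** *There is an algorithm that, given query access to $f:[n]\to\Re$ with $n\ge2$, and $0<\delta\le1/2$, outputs $\hat\epsilon$ such that with probability at least $2/3$,*
$$\epsilon_{\rm mon}(f)\le\hat\epsilon\le\epsilon_{\rm mon}(f)+\delta .$$
*Its query complexity and running time are $(\log n/\delta)^{O(1)}$.*

Comparisons, arithmetic and sampling have unit cost. The exponent is an absolute constant, but the value given by our proof is enormous.

**Tolerant testing.** Taking $\delta=(\epsilon_2-\epsilon_1)/2$ gives an $(\epsilon_1,\epsilon_2)$-tolerant tester for every $\epsilon_1<\epsilon_2$, with complexity polynomial in $\log n$ and $1/(\epsilon_2-\epsilon_1)$.

**Multiplicative approximation.** If the distance is at least $\lambda$, it can be approximated within a factor $1+\tau$ in time $(\log n/(\tau\lambda))^{O(1)}$. The same holds for the length of the LIS when that length is at least $\lambda n$.

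### 1.2 Techniques

**Effective size.** We measure the difficulty of a subproblem by the number of points on nearly optimal subsequences, divided by the permitted error. A call of difficulty $\Delta$ will make a constant number of calls of difficulty $(1-\Omega(1))\Delta$, and $K^{O(1)}$ calls of difficulty $\Delta/K$ for a rapidly growing sequence of values $K$. This recurrence has a polynomial solution.

**Silent splits.** We split the input repeatedly at random points. If the splits lose much of the LIS, then many points are ceasing to be nearly optimal, and we can stop and solve easier subproblems. However, checking every split accurately is too expensive. We therefore pass each split through a sequence of increasingly accurate *stages*. Each stage declares most of the splits that it sees to be *silent*, and the later stages never examine those.

**Postponement.** The hard case is a long succession of splits, each destroying a sparse subsequence that is about as good as the rest of the input. Sparse subsequences can be evaluated accurately even by an inaccurate stage. The stage ignores one if equally good ones are likely to appear further down. We count the others by charging them to the last appearance of each quality level.

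### 1.3 Related Results

Ailon, Chazelle, Comandur and Liu [ACCL07] gave a faster factor-$(2+o(1))$ approximation. The closest earlier work is [SS17]. From it we take the decomposition into boxes, and the idea that an approximation improves when splitting discards points. Multiplicative approximations of a short LIS appear in [RSSS19, MS21, NV21, ANSS22]. Our use of sampled points as candidate corners follows [SS17, RSSS19].

For small constant $\delta$, $\Omega(\log n)$ queries are necessary [Fis04]. Nonadaptive algorithms need $(\log n)^{\Omega(\log(1/\delta))}$ queries [NV21], so Theorem 1 requires adaptivity.

We also use ideas from other areas. Combining estimates of different accuracies is the principle of multilevel Monte Carlo [Gil08] and precision sampling [AKO10]. Threshold rules and nested simulation are standard in optimal stopping [Sam84, CG18]. Effective size resembles the near-optimality dimension of [Mun11]. Our proofs use only elementary probability.

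### 1.4 Organization

- **Section 2:** The problem solved by the recursion.
- **Section 3:** What can be computed from easier calls.
- **Section 4:** The splitting tree and its stages.
- **Section 5:** The algorithm, first as a mental experiment and then in sublinear time.

## 2 Definition of Problems

Put $f(0)=-\infty$ and $f(n+1)=+\infty$. Write $x\prec y$ if $x<y$ and $f(x)\le f(y)$.

**Definition 1 (Boxes)** A *box* is a pair $B=(p,q)$ of *corners* with $p\prec q$. Its *positions* are $I(B)=\{p+1,\dots,q\}$, and its *points* are the $x$ with $p\prec x\prec q$. Let $F(B)$ be one plus the largest size of a chain of points of $B$. *Splitting* $B$ at a point $x$, the *pivot*, produces the *children* $(p,x)$ and $(x,q)$.

**Definition 2 (Regret)** For a point $x$ and a sub-box $C=(p',q')$ of $B=(p,q)$, let
$$\rho_B(x)=F(B)-F(p,x)-F(x,q),\qquad \rho_B(C)=F(B)-F(p,p')-F(C)-F(q',q),$$
where $F(x,x)=0$. Positions that are not points have regret $\infty$.

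Concatenating chains shows that regrets are nonnegative and that, for positions and sub-boxes of $C$,
$$\rho_B(\cdot)\le\rho_B(C)+\rho_C(\cdot).\tag{1}$$
A finite regret is at most the number of points. If $B$ is split repeatedly, then $F(B)$ minus the sum of $F$ over the resulting boxes equals the sum of the regrets of the pivots, each taken in the box that it splits.

Let $\gamma>0$ be a small constant, fixed below, and let $\omega(t)=\min\{1,t^{-\gamma}\}$.

**Definition 3 (Effective Size)** For $E>0$, let $M(B,E)=\sum_{y\in I(B)}\omega(\rho_B(y)/E)$.

**Claim 1** *For $t\ge1$ we have $M(B,E)\le M(B,tE)\le t^\gamma M(B,E)$. If $\rho_B(C)+E'\le E''$, then $\omega(\rho_C(y)/E')\le\omega(\rho_B(y)/E'')$ for all $y\in I(C)$.*

**Proof:** The first statement is immediate. For the second, (1) gives $\rho_B(y)\le E''\max\{1,\rho_C(y)/E'\}$. ∎

**Definition 4 (Estimation)** In the problem $\mathrm{Est}(B,E,\Delta)$, with *error* $E$ and *budget* $\Delta$, the answer $\bot$ is acceptable if $M(B,E)>\Delta E$. A number in $[F(B)-E,F(B)]$ is acceptable if $M(B,E)\le2\Delta E$. No other answer is acceptable.

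**Theorem 2** *Let $\Xi=2+|I(B)|/E$. There are absolute constants $p,c$ such that, for $\Delta>1/2$, an acceptable answer can be found with probability at least $0.9$ in time $(4\Delta)^p(\Xi\log(n+2))^c$.*

Theorem 1 follows by taking $B=(0,n+1)$, $E=\delta n$ and $\Delta=1/\delta$. Since $M(B,E)\le n$, an acceptable answer is a number $\hat F$, and we output $1-(\hat F-1)/n$.

## 3 General Observations

Until Section 5.2, fix an instance $\mathrm{Est}(B_0,E,\Delta)$ with $\Delta>1/2$, $E\ge2b_0$ and $M(B_0,E)\le4\Delta E$. Here $b_0$ is a large constant.

### 3.1 Parameters and Tables

Set
$$\eta=1/b_0,\qquad\gamma=b_0^{-30},\qquad\tilde E=\exp(b_0^{28})E,\qquad b_{i+1}=b_i^{1.02},\qquad K_i=b_i^{\kappa}.$$
Let $h$ be the least index with $K_h\ge3(1+\Delta)\Xi\log(n+2)/\eta$. The stages are $h,h-1,\dots,0$, with stage 0 the most accurate. When discussing stage $i$ we write $b=b_i$ and $K=K_i$, and set
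$$\Lambda=b,\qquad w=b^{-3},\qquad L=b^8,\qquad \xi=b^{-28}.$$
We ignore the rounding of integer parameters.

The notation $X\lesssim Y$ means $X\le K^{O(1)}Y$, with an exponent independent of our choices of constants. We fix $\kappa>0$ so small that all these factors are at most $b^{0.01}$. One further absolute constant $c^*$ is fixed in Section 5.2. Finally, $b_0$ is chosen large enough. In particular, constant factors and factors $O(\log b)$ are at most $K$.

Quantities that we estimate are stored in *tables*. Each entry has a set of acceptable values, and a procedure that finds one with high probability by reading earlier tables. Answers to recursive calls are also table entries. Until Section 5.2, we regard all tables as fixed and acceptable.

### 3.2 Distributing the Error

Give each position $y\in I(B_0)$ the *mass*
$$\mu(y)=\frac{\omega(\rho_{B_0}(y)/\tilde E)}{\Delta}+\frac{\eta E}{|I(B_0)|}.$$
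Let $\mu_{\max}$ be this expression with $\omega=1$. As an exception, the right corner of $B_0$ gets mass $\mu_{\max}$. We write $\mu(C)$ for $\mu(I(C))$, and put $r_C(y)=\rho_C(y)/\mu(C)$.

**Lemma 2** *For $i\le h$ there are tables $\mu_i(y)$ and $\nu_i(C)$ with*
$$\mu\le\mu_i\le K\mu,\qquad \mu_i(C)\le\nu_i(C)\le(1+b^{-600})\mu_i(C).$$
*Computing an entry, or sampling from $I(C)$ in proportion to $\mu_i$, takes in expectation $b_j^{O(1)}$ reads of stage-$j$ tables for each $j\ge i$. Moreover,*
$$M(B_0,E)/\Delta\le\mu(B_0)\le\mu_0(B_0)\le(1+\eta)M(B_0,E)/\Delta+2\eta E.\tag{2}$$

**Proof:** On positions that are not points of $B_0$, let $\mu_i=\mu$. Let $y$ be a point, of regret $\rho$ in $B_0$. For $j=i,i+1,\dots$, call Est on $B_0$ and its two children at $y$, with error $K_j^2E$ and budget $\Delta/K_j$. Stop when all three answers are numbers.

If $\rho\le K_j^5E$, Claim 1 bounds the three effective sizes by $M(B_0,2K_j^5E)\le K_j\Delta E$, so the search stops. In particular it stops by $j=h$. It gives $\tilde\rho\ge0$ with $\tilde\rho\le\rho\le\tilde\rho+3K_j^2E$. If $j>i$, then $\rho>K_{j-1}^5E$, and so $\tilde\rho\ge\rho/2$.

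Define $\mu_i(y)$ using $\tilde\rho$ in place of $\rho$. Then $\mu\le\mu_i\le(4K^2)^\gamma\mu$. This also gives (2), since $(4K_0^2\tilde E/E)^\gamma\le1+\eta$ and $1/\Delta\le\eta E$.

Let $\mu_{h+1}\equiv\mu_{\max}$. Every ratio $\mu_i/\mu_{i+1}$ lies in $[K^{-2},K]$. We therefore sample from $\mu_i$ by rejection from $\mu_{i+1}$, and obtain $\nu_i(C)$ from $\nu_{i+1}(C)$ by estimating the mean ratio. ∎

From now on assume also that
$$\mu(B_0)\le(1+4\eta)E,\tag{3}$$
which the algorithm will check. We write $\nu=\nu_i$ when the stage is clear.

Call $C$ *admissible* if $\rho_{B_0}(C)\le\tilde E/8$, and *regular* if $\rho_{B_0}(C)\le\tilde E/4$. In a regular box the right corner has mass $\mu_{\max}$, and every point with $r_C(y)\le K^5$ has mass at least $\mu_{\max}/K$. By Claim 1, whenever $\rho_{B_0}(C)$ and $E'$ are both at most $\tilde E/2$,
$$\omega(\rho_C(y)/E')\le\Delta\mu(y).\tag{4}$$

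### 3.3 Approximating the Value of a Box

Let $V_i(C)$ be the answer to $\mathrm{Est}(C,K^2\nu(C),\Delta/K)$, with $\bot$ read as 0. Always $V_i\le F$. If $\rho_{B_0}(C)\le\tilde E/2$, then Claim 1 and (4) bound the effective size by $(4K^3)^\gamma\Delta\mu(C)$. The answer is then a number, so
$$F(C)-V_i(C)\le K^2\nu(C)\le2K^3\mu(C).\tag{5}$$

A point $x$ of $C=(p,q)$ *passes* at stage $i$ if
$$V_j(C)-V_j(p,x)-V_j(x,q)\le3K_j^2\nu_j(C)\quad\text{for all }i\le j\le h.$$
By (5), in a regular box every point with $r_C(x)\le1$ passes, and every passing point has $r_C(x)\le K^4$.

By sampling, a table declares each box *light* or not at stage $i$. The passing points of a light box have mass at most $\mu(C)/2$. Those of any other box have mass at least $K^{-4}\mu(C)$.

The next table is accurate whenever few points are very nearly optimal. Let $\mathrm{Near}_i(C)=\{y:r_C(y)\le\xi^3\}$.

**Lemma 3** *Let $t=K_i$, or let $i=0$ and $t=1+\eta$. There is a table $Y\le F$ such that, whenever $\rho_{B_0}(C)\le\tilde E/2-E/b$,*
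$$F(C)-Y(C)\le(1+\eta)\,t\,\mu(\mathrm{Near}_i(C))+\xi\mu(C).$$

We denote this table by $Y_i$ when $t=K_i$, and by $Y^*$ when $t=1+\eta$.

**Proof:** For $i>h$, take $Y_i=1$. This suffices because the points of a longest chain have regret 0 in $C$ and mass at least $1/\Delta\ge1/K$.

For $i\le h$, let $j$ be least with $s=b_j\ge b^{200/\gamma}$, and put $m=\mu(C)$. Sample $s^4$ positions of $C$ according to $\mu_i$. Consider every sub-box $u$ whose corners are sampled points or corners of $C$. Value it by the largest of $Y_j(u)$ and the numerical answers to $\mathrm{Est}(u,E',\Delta/t)$. Here $E'$ ranges over a geometric sequence of ratio $1+\eta$ from $s^{-6}\nu(C)$ to $4K\nu(C)$. Let $Y(C)$ be the best total value of a decomposition of $C$ into such boxes. This is a longest-path computation, and $Y\le F$.

By a union bound over pairs of samples, with high probability every such $u$ with $\mu(\mathrm{Near}_j(u))>s^{-3}m$ has a sample in $\mathrm{Near}_j(u)$. Starting from $C$, split at such samples until no such box remains. There are at most $s^4$ splits, of total regret at most $s^{-80}m$.

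At most $s$ of the resulting boxes have mass above $m/s$. By downward induction, the total error of $Y_j$ on them is at most $m/s$.

For any other resulting box $u$, put
$$E_u=t\big[\mu(\mathrm{Near}_i(C)\cap I(u))+\xi\mu(u)/(8K)\big].$$
Let $E'$ be the first member of the sequence with $E'\ge E_u$. Then $E'\le8Km/s$. By (1), a point $y$ of $u$ outside $\mathrm{Near}_i(C)$ has $\rho_u(y)\ge\xi^3m/2$. Applying (4) with error $\xi^3m/2$ gives
$$\omega(\rho_u(y)/E')\le\big(16K/(\xi^3s)\big)^\gamma\Delta\mu(y)\le\xi\Delta\mu(y)/(8K).$$
Using (4) on the other points, we get $M(u,E')\le\Delta E'/t$, so this call returns a number. Its error is at most $(1+\eta)E_u+s^{-6}\nu(C)$. Summing proves the lemma. ∎

## 4 The Splitting Tree

### 4.1 The Goal of a Stage

For each stage we define a randomized procedure $\mathrm{Draw}_i(C)$. It returns either *leaf* or a pivot, and labels a pivot *silent* or *loud*. A leaf counts as a loud draw. Repeated drawing and splitting generates a finite random tree of boxes.

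A *run* is an ancestor-closed set of boxes of this tree, where the membership of a box depends only on draws at its proper ancestors and on independent coins. The *weight* of a random family of boxes or draws is the expected sum of the masses of the boxes. The *regret* of a family of draws is the expected sum of the regrets of its pivots.

A *quiet run* splits only at silent pivots. A branch *ends* at an unsplit box, either because the draw there is loud or voluntarily before the draw. A quiet run is *full* if it never ends voluntarily.

Each stage also has a table $G_i$ with $V_i\le G_i\le F$ on regular boxes.

**Definition 5 (Settled Boxes)** For regular $C$, let $D_i(C)$ be the supremum of
$$F(C)-\mathbb E\sum_{\text{ends }u}G_i(u)$$
over the quiet runs of stage $i$ from $C$. The box is *settled* at stage $i$ if $D_i(C)\le\mu(C)/b$.

Thus, from a settled box, we can wait for the next loud draws and still collect almost its whole value. The main lemma says that before this point silent splits are harmless and loud ones are few.

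**Lemma 4** *The following hold for every stage $i\le h$.*

1. *Every pivot $x$ drawn at $C$ has $r_C(x)\le K^4$. If it is silent, then $r_C(x)\le1$.*
2. *Let a run from $B$ contain only regular unsettled boxes. Let $A$ be the regret of all its draws, and $W=\mu(B)+A$. Then its loud draws have weight at most $b^{25}W$, and its silent draws have regret at most $W/b$.*
3. *The splits of a quiet run from a regular box $B$ have regret at most $\mu(B)$.*

The construction and the proof go downwards from $i=h$. In constructing stage $i<h$ we assume the lemma for stage $i+1$.

### 4.2 Trials and Guaranteed Values

Let $i<h$. Call a box *small* if $\nu(C)\le2Eb^{-c^*}$, and *very small* if $\nu(C)\le Eb^{-c^*}$. Every sub-box of a very small box is small. The definitions of this subsection apply to regular boxes with $\mu_i(C)\le2Eb^{-c^*}$.

**Trials.** A *trial* from $C$ follows the tree of $\mathrm{Draw}_{i+1}$, but makes some boxes *final* and does not split them. A box is final if its draw is loud and one of the following holds:

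- the draw is a leaf;
- the box is light at stage $i$;
- the pivot does not pass at stage $i$;
- an independent *kill coin*, with heads probability $1/L$, shows heads.

Draws at inadmissible boxes will always be leaves. Hence all boxes of a trial are regular, and all its splits have $r\le K^4$.

Let $\bar V(C)$ be the expected sum of $V_i$ over the final boxes. A table $\hat V$ satisfies $\bar V\le\hat V\le\bar V+w\mu/2$. Let $\Psi(C)$ be the regret of the splits of the trial. Its loud draws have weight at most $L\mu(C)$. By (5) and Lemma 4(3) for stage $i+1$,
$$\Psi\lesssim L\mu,\qquad 0\le F-\bar V\le\Psi+2K^3\mu.\tag{6}$$
For a function $g$ on boxes, let $\mathsf Pg(C)$ be the expected sum of $g$ over the children of $C$ in a trial. The sum is empty if $C$ is final.

**Look-aheads.** The *look-ahead* of $C$ is the top part of a trial from $C$. It stops at final boxes. It also stops, before drawing, at depth $\Lambda$ and at *fine* boxes, meaning those with $\nu(u)\le\xi^4\nu(C)$.

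The boxes at which it stops are its *pieces*, and $d(u)$ is the depth of piece $u$. On a final piece, $\bar V$, $\hat V$ and the functions $H_j,H,\hat H$ below are all read as $V_i$, while $\mathsf P^jg$ is read as 0.

A *segment* is a box spanned by consecutive pieces. We use the following *covering fact*: every family of segments has a subfamily with the same union that divides into two families of pairwise disjoint segments. To see this, take a minimal subfamily and alternate.

**Classes.** Let $Z$ be the first multiple of $w$ that is at least $K^4$. For $z\in\{w,2w,\dots,Z\}$, a segment $J$ *has class $z$* if
$$Y^+(J)\ge\sum_{u\subseteq J}\hat V(u)+z\nu(J).$$
Here $Y^+(J)=Y_i(J)$, except that $Y^+(C)=\max\{Y_i(C),G_{i+1}(C)\}$.

**Selection.** Let $e(C)$ be the probability that $\mathrm{Draw}_{i+1}(C)$ is loud. A box is *awake* if one of $1/\xi$ extra independent calls of $\mathrm{Draw}_{i+1}(C)$ is loud. This has probability
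$$a(C)\ge\tfrac12\min\{1,e(C)/\xi\}.\tag{7}$$

Fix $z$, and consider every awake box of a trial whose depth is a multiple of $\Lambda$. Apply the covering fact to the class-$z$ segments of its look-ahead, taken within the same trial. *Select* the positions of one of the two families, chosen by a fair coin.

Let $g_z(C)$ be the expected $\mu_i$-mass selected at least once in a trial from $C$. Then $\ell_z=g_z-\mathsf P^\Lambda g_z$ is the expected $\mu_i$-mass selected at depth 0 and never again. Define
$$H_j=\bar V+\mathsf P^j\big(\max_z zg_z\big),\qquad H=\max_{0\le j\le\Lambda}H_j .$$
A table $\hat H$ satisfies $H-w\mu\le\hat H\le H$.

**Claim 5** *We have $H\le F$, and $H\le\bar V+\mathsf P(H-\bar V)+Z\sum_z\ell_z$.*

**Proof:** We show $\bar V+zg_z\le F$ by induction on the number of positions. Note that $g\le F-\bar V$ on the proper sub-boxes of $C$ implies $\mathsf Pg(C)\le F(C)-\bar V(C)$.

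A segment $J$ selected at depth 0 has $F(J)\ge\sum_{u\subseteq J}(\bar V+z\mu_i)(u)$. Every other piece has $F(u)\ge(\bar V+z\mathsf P^{\Lambda-d(u)}g_z)(u)$, by induction or because it is final. Adding these inequalities and taking expectations completes the induction. Hence every $H_j$ is at most $F$.

The second statement follows from $H_j-\bar V=\mathsf P(H_{j-1}-\bar V)$ for $j\ge1$, and $H_0\le H_\Lambda+Z\sum_z\ell_z$. ∎

We set $G_h=V_h$. For $i<h$, let $G_i=\max\{G_{i+1},V_i,\hat H\}$ on small boxes, and $G_i=\max\{G_{i+1},V_i\}$ elsewhere.

### 4.3 Definition of a Draw

In a look-ahead of $C$, a position is *safe* if it lies in a fine non-final piece and passes in that piece. It is *troubled* if it lies in a final piece, or if it passes in $C$ and is not safe.

A table estimates the $\mu_i$-mass of the troubled positions of each piece $u$ within $w\mu(u)$. A segment $J$ is *troubled* if these estimates sum to more than $2w\nu(J)$. It is *profitable* if
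$$Y_i(J)>\sum_{u\subseteq J}\hat H(u)+4w\nu(J)+\xi\nu(C).$$

The procedure $\mathrm{Draw}_{h+1}(C)$ returns a leaf if $C$ is inadmissible. Otherwise it *proposes* a uniform position of $C$, labelled loud. We cannot actually test admissibility, but Section 5.2 shows that the algorithm never needs to.

**Procedure 1 ($\mathrm{Draw}_i(C)$, for $i\le h$)**

1. *Alarm* (only if $i<h$). Repeat $b^2$ times for each class $z$: test whether $C$ is awake. If it is awake and small, choose $y$ according to $\mu_i$, and simulate a trial with selection along the branch containing $y$. The alarm *rings* if $y$ is selected at depth 0 and never again.
2. Call $\mathrm{Draw}_{i+1}(C)$. Keep a leaf or a silent pivot. On a loud pivot, return a leaf if $C$ is light. Otherwise keep the pivot if it passes, and if not, *reject* it and repeat this step.
3. If $i=h$, or the alarm rang, or there was a rejection, label the result loud. Otherwise a silent pivot stays silent. A loud pivot $x$ becomes silent exactly when all the following hold:
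   - (a) the kill coin shows tails;
   - (b) $C$ is very small;
   - (c) $G_{i+1}(C)\le\hat H(C)+4w\nu(C)$;
   - (d) in an independent look-ahead of $C$, the point $x$ is safe and lies in no troubled or profitable segment.

At a small box, each repetition for class $z$ rings with probability $\ell_z(C)/\mu_i(C)$. Note also that every silent split is a split that a trial would make with the same first draw and kill coin.

### 4.4 Silent Draws

**Claim 6** *Let $i<h$. If $C$ is regular and all its sub-boxes, including $C$, are small, then*
$$D_i(C)\lesssim F(C)-H(C)+\mu(C)/b^2.\tag{8}$$
*Furthermore, every box settled at stage $i+1$ is settled at stage $i$.*

**Proof:** Put $\Gamma=F-H\ge0$ and $\ell=\sum_z\ell_z$. Consider a box $u$ of a quiet run at which we draw and the alarm does not ring. By Claim 5, with $u_1,u_2$ denoting the children,
$$\mathbb E\big[(\rho_u(x)+\Gamma(u_1)+\Gamma(u_2))\mathbf 1_{\rm silent}\big]\le\Gamma(u)+Z\ell(u).$$

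The probability $\pi$ of not ringing is at most $\exp(-b^2\ell(u)/\mu_i(u))$. Hence $\pi\ell(u)\le(1-\pi)\mu_i(u)/b^2$. A ring ends the branch, so the terms $Z\ell(u)$ have expected sum at most $Z\mu_i(C)/b^2$.

Consequently, the regret of the splits plus the expected sum of $\Gamma$ over the voluntary ends is at most
$$\Gamma^*=\Gamma(C)+Z\mu_i(C)/b^2.$$
Apply this to the run that also ends voluntarily as soon as $\Gamma>t\mu$. It follows that the ends of the original run with $\Gamma>t\mu$ have weight at most $\Gamma^*/t$. At every end, $F-G_i\le\min\{\Gamma+w\mu,2K^3\mu\}$. Integrating over $b^{-2}\le t\le2K^3$ gives (8).

For the second statement, cut a quiet run of stage $i$ at the first boxes satisfying (b) and (c). What remains is a quiet run of stage $i+1$, in which rings count as voluntary ends. At a box where we cut, (8) and (c) give $D_i\lesssim F-G_{i+1}+\mu/b^2$. At the other ends, $G_i\ge G_{i+1}$. Thus $D_i\lesssim D_{i+1}+\mu/b^2$. If $D_{i+1}\le\mu/b^{1.02}$, this gives $D_i\le\mu/b$. ∎

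**Claim 7** *Suppose that Step 3 makes a loud pivot $x$ silent. Let $S$ be the total mass of the settled non-final pieces of the look-ahead. Then $\rho_C(x)\lesssim\xi\mu(C)+wS$.*

**Proof:** Put $m=\mu(C)$. Among the segments containing $x$, choose $J=(p,q)$ minimizing $\rho_C(J)+\xi\mu(J)$. Comparing with $C$ gives $\rho_C(J)\le\xi m$.

Call a corner $v$ of a piece *central* if both $(p,v)$ and $(v,q)$ have mass at least $\xi m$. Comparing $J$ with the side that contains $x$ gives
$$\rho_J(v)\ge\xi^2m\quad\text{for every central }v.\tag{9}$$

We first show that few safe points belong to $\mathrm{Near}_i(J)$. For a safe point $y$ in a piece $u=(v',v)\subseteq J$, define
$$\phi(y)=F(p,y)-F(v',y)-\sum_{u'\subseteq(p,v')}F(u'),$$
where the sum is over pieces. Safety gives $\rho_u(y)\le2K^5\xi^4m\le\xi^3m$. The splits of the look-ahead have total regret at most $\Lambda K^4m$, so $0\le\phi(y)\le2\Lambda K^4m$.

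Let $y'$ be a safe point of $\mathrm{Near}_i(J)$ in a later piece. Consider a chain that goes optimally to $y$, then through the corners of the pieces to $y'$, and then optimally to $q$. It passes through $v$, so
$$\rho_J(v)\le\phi(y')-\phi(y)+\rho_u(y)+\rho_J(y').$$
If $v$ is central, (9) now gives $\phi(y')-\phi(y)\ge\xi^2m/2$.

Therefore only $O(\Lambda K^4/\xi^2)$ pieces with a central right corner contain a safe point of $\mathrm{Near}_i(J)$. Each fine piece has mass at most $2K\xi^4m$, and those without a central right corner have total mass $O(\xi m)$. So the safe points of $\mathrm{Near}_i(J)$ have mass $O(\xi m)$.

By (1), every point of $\mathrm{Near}_i(J)$ passes in $C$, so those that are not safe are troubled. Since $J$ is not troubled, $\mu(\mathrm{Near}_i(J))\lesssim w\mu(J)+\xi m$. Since $J$ is not profitable, Lemma 3 gives
$$\Big(F(J)-\sum_{u\subseteq J}F(u)\Big)+\sum_{u\subseteq J}(F-H)(u)\lesssim w\mu(J)+\xi m.\tag{10}$$

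Both terms on the left are nonnegative. As $x$ is safe, the bound on the first term gives $\rho_C(x)\lesssim w\mu(J)+\xi m$. If $w\mu(J)\le\xi m$, we are done.

Otherwise, (10) and Markov's inequality show that pieces with $F-H\lesssim w\mu$ carry three quarters of $\mu(J)$. Final pieces carry less than a quarter, because $J$ is not troubled. The remaining such pieces are settled by (8). Thus $\mu(J)\le2S$. ∎

Claim 7 and the induction hypothesis prove Lemma 4(1).

### 4.5 Counting the Loud Draws

**Claim 8** *Let $C$ be regular, and let its passing points have mass at least $\beta\mu(C)$.*

1. *$\mathrm{Draw}_i(C)$ returns any given pivot $x$ with probability at most $K\mu(x)/(\beta\mu(C))$.*
2. *With probability at least $\beta/(2K)$ it returns a leaf, or a pivot both of whose children have mass at least $\beta\mu(C)/(4K)$.*

**Proof:** Unfolding Step 2, the draw examines independent uniform proposals. It finishes no later than the first passing proposal, and a returned pivot is the last proposal.

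There are $k\ge\beta\mu(C)/\mu_{\max}$ passing points, so each pivot has probability at most $1/k$. Every possible pivot has $r_C(x)\le K^4$, and hence mass at least $\mu_{\max}/K$. This proves the first statement.

There are at most $K\mu(C)/\mu_{\max}$ points with $r_C\le K^4$. With probability at least $\beta/(2K)$, the first of them to be proposed is in the middle half of the passing points. Recalling that the right corner has mass $\mu_{\max}$, we get the second statement. ∎

**Proof of Lemma 4:** Part 3 follows from parts 1 and 2. Cut the quiet run at its first settled boxes. Above them, the regret $s$ of the splits satisfies $s\le(\mu(B)+s+K^4\mu(B))/b$. Below them it is at most $\mu(B)/b$, by Definition 5.

For $i=h$, every draw is loud and every light box is a leaf. A regular box has mass between $\mu_{\max}$ and $(n+1)\mu_{\max}$. Claim 8 therefore bounds the weight of a run by $K^{O(1)}\log(n+2)\mu(B)\le b^{25}\mu(B)$.

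It remains to prove part 2 for $i<h$. Let $\mathcal T$ be the run, and write $[\phi]=\mathbb E\sum_{C\in\mathcal T}\phi(C)$. If $C$ is split at $x$ and $C'$ is the child containing position $y$, then (1) gives
$$r_{C'}(y)\ge\frac{\mu(C)}{\mu(C')}\max\{0,r_C(y)-r_C(x)\}.\tag{11}$$

**Gray points.** Call $y$ *gray* in $C$ if $1/2<r_C(y)\le K^5$. Let $\mathrm{gr}(C)$ be the gray mass if $C$ is not light, and 0 otherwise.

Consider the potential $\sum_y\mu(y)\min\{r_C(y),2K^5\}$, raised to $2K^5\mu(C)$ when a leaf is drawn. By (11) and Claim 8, a draw increases it in expectation by at least $K^{-O(1)}\mathrm{gr}(C)$ minus twice the expected regret. Its total never exceeds $2K^5\mu(B)$. Hence
$$[\mathrm{gr}]\lesssim W.\tag{12}$$

**Using the previous stage.** A rejected pivot is gray and is proposed before any passing point. The expected number of rejections at $C$ is thus $\lesssim\mathrm{gr}(C)/\mu(C)$. So the rejected draws have weight and regret $\lesssim W$.

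The run decomposes into runs of stage $i+1$, one starting at $B$ and one after each rejection. By Claim 6, their boxes are unsettled at stage $i+1$. By induction, their silent draws have regret $\lesssim W/b^{1.02}$, and their loud draws have weight
$$N\lesssim b^{25.5}W.\tag{13}$$

Call a box *terminal* if its first draw and kill coin would make it final in a trial. The terminal boxes of $\mathcal T$ have weight
$$\lesssim W+N/L\lesssim b^{17.5}W.\tag{14}$$

**A random branch.** Continue the tree beyond $\mathcal T$. The subtree of a small box, cut at terminal boxes, is distributed as a trial. We may therefore compute expectations over look-aheads in this same tree.

Choose $y\in I(B)$ according to $\mu$. Let $C_0,C_1,\dots$ be the boxes containing it, with pivots $x_0,x_1,\dots$, and let $\tau$ be the number of them in $\mathcal T$. Then
$$[\phi]=\mu(B)\,\mathbb E\sum_{t<\tau}\frac{\phi(C_t)}{\mu(C_t)},\qquad \mathbb E\sum_{t<\tau}r_{C_t}(x_t)=\frac{A}{\mu(B)}.$$
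We use a simple *window bound*. If a pattern has at most $k$ disjoint occurrences before time $\tau$, then it occurs within $[t,t+\Lambda]$ for only $O(\Lambda(k+1))$ times $t<\tau$.

**Silent regret.** A settled box can occur only at time $\tau$ or later, so $[\mathbb ES]\le\Lambda\mu(B)$. By Claim 7, all silent draws together have regret
$$\lesssim W/b^{1.02}+\xi N+w\Lambda\mu(B),$$
and hence at most $W/b$.

**Unsafe pivots and troubled segments.** Let $C$ be very small and not light. Put $\beta=K^{-4}/8$ and
$$\lambda(u)=\mu(u)^{-1}\sum_{y\in I(u)}\mu(y)\max\{0,1-r_u(y)\}.$$
Call a look-ahead *unlucky* if some piece is neither final nor fine, although $\lambda\ge\beta$ at all its proper ancestors in the look-ahead.

At such an ancestor, Claim 8 for stage $i+1$ shows that with probability $K^{-O(1)}$ the branch ends or its mass shrinks by a factor $1-K^{-O(1)}$. Since $\Lambda=b$, a Chernoff bound shows that such pieces have expected mass at most $e^{-\sqrt b}\mu(C)$. Each has mass at least $\xi^4\mu(C)/(2K)$. A look-ahead is therefore unlucky with probability at most $1/b$. It is independent of the first draw, so unlucky look-aheads account for loud weight at most $N/b$.

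In any other look-ahead, each troubled position $y$ satisfies one of the following:

1. it is gray in $C$, or $\mathrm{gr}(C)\ge4\beta\mu(C)$;
2. its branch meets a terminal box within $\Lambda$ steps;
3. within $\Lambda$ steps, $r(y)$ rises from at most $1/2$ to above 1;
4. within $\Lambda$ steps, $\lambda$ falls from at least $2\beta$ to below $\beta$.

Here we used that $\mathrm{gr}(C)<4\beta\mu(C)$ implies $\lambda(C)\ge2\beta$, because $C$ is not light.

Let $\sigma_t=\sum_{s<t}r_{C_s}(x_s)$. By (11), $\min\{r_{C_t}(y),1\}+\sigma_t$ is non-decreasing. So pattern 3 has $O(W/\mu(B))$ disjoint occurrences before $\tau$ in expectation.

Also by (11), $\lambda(C_t)-\sigma_t$ is a supermartingale. Summing its increments over the attempted upcrossings of $[\beta,2\beta]$ by $\lambda$ bounds the expected number of occurrences of pattern 4 by $O(W/(\beta\mu(B)))$.

By (12), (14) and the window bound, the troubled mass in these look-aheads sums over $\mathcal T$ to $\lesssim b^{18.5}W$ in expectation. By the covering fact, the union of the troubled segments has mass $\lesssim1/w$ times the troubled mass. Claim 8(1) for stage $i+1$ now bounds the weight of the pivots that are unsafe or lie in a troubled segment by $\lesssim b^{21.5}W$.

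**Alarms.** Put $\ell_z=0$ on boxes that are not small, and choose the random branch according to $\mu_i$. The terminal boxes divide it into stretches. In each stretch, and for each residue of the depth modulo $\Lambda$, there is at most one last time at which $y$ is selected. Thus (14) gives $[\ell_z]\lesssim b^{18.5}W$. There are $\lesssim b^3$ classes, so
$$\sum_z[\ell_z]\lesssim b^{21.5}W.\tag{15}$$
The alarms therefore ring with weight $\lesssim b^{23.5}W$.

**Condition (c) and profitable segments.** Call a box with $\mu_i(u)\le Eb^{-c^*}$ *steep* if $\Psi(u)\ge\mu(u)$. For a look-ahead of a very small box $C$, let $U'$ be the total regret of its splits plus the sum of $\Psi$ over its steep non-final pieces. Let
$$U=U'+Z\sum_z\ \sum_{u\text{ in a class-}z\text{ segment}}\big(\mu_i-\mathsf P^{\Lambda-d(u)}g_z\big)(u).$$
When $C$ is awake, a piece in a class-$z$ segment is selected with probability at least $1/2$. Hence
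$$a(C)\,\mathbb EU\le\mathbb EU'+2Z\sum_z\ell_z(C).\tag{16}$$

We claim that every family of disjoint segments satisfies
$$\sum_J\Big(Y^+(J)-\sum_{u\subseteq J}H_{\Lambda-d(u)}(u)-2w\mu_i(J)\Big)\le U.\tag{17}$$
Let $z$ be the highest class of $J$, or 0 if it has none. If $z<Z$, then
$$Y^+(J)\le\sum_{u\subseteq J}\bar V(u)+(z+2w)\mu_i(J).$$
If $z=Z$, then by (6) and $Y^+\le F$ the same inequality holds after adding two terms on the right: $F(J)-\sum_{u\subseteq J}F(u)$, and the sum of $\Psi$ over the steep non-final pieces of $J$. Over disjoint segments these additions total at most $U'$. Now (17) follows from $H_j\ge\bar V+z\mathsf P^jg_z$.

If (c) fails, take $J=C$ in (17) and use $\mathbb E\sum_uH_{\Lambda-d(u)}(u)=H_\Lambda(C)$. This gives $\mathbb EU\ge w\mu(C)$.

If a profitable segment exists, (17) gives $U\ge\xi\mu(C)$. Moreover, the union of the profitable segments has mass at most $2U/w$. By independence and Claim 8(1), the first draw is a loud pivot in this union with probability
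$$\lesssim\min\{e(C)/\xi,\,1/w\}\cdot\mathbb EU/\mu(C).$$
Using (7) and (16), these two causes of loudness contribute at $C$ a weight
$$\lesssim a(C)\,\mathbb EU/w\lesssim\Big(\mathbb EU'+\sum_z\ell_z(C)\Big)\Big/w.\tag{18}$$

To bound the contribution of $U'$, start an *episode* at every steep box that is not already in one. The episode consists of the trial from that box.

The boxes of $\mathcal T$ that start episodes have weight at most the regret of those episodes. This regret is at most $A$ inside $\mathcal T$ and, by (6), $\lesssim L\mu(B)$ outside it. So these boxes have weight $\lesssim LW$, and the loud first draws inside their episodes have weight $\lesssim L^2W$. We count all those draws as loud, and use (18) only outside episodes.

If $C$ is outside an episode and $y$ lies in a steep piece of its look-ahead, an episode starts on the branch of $y$ within $\Lambda$ steps. By the window bound and (6), the steep pieces contribute $\lesssim\Lambda L^2W$ to the sum of $\mathbb EU'$. The splits of the look-aheads contribute at most $\Lambda A+\Lambda^2K^4\mu(B)$. Together with (15), the sum of (18) is $\lesssim b^{24.5}W$.

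**The total.** The remaining causes of loudness are leaves, rejections, kill coins and failures of (b). The first three are bounded by (14). If (b) fails, then $Eb^{-c^*}/(2K)\le\mu(C)\le2E$. By Claim 8(2), the non-light boxes in this range have weight $\lesssim\mu(B)$.

The total loud weight is therefore $\lesssim b^{24.5}W$, and so at most $b^{25}W$. ∎

## 5 The Distance Approximation Algorithm

In this section $b$, $K$ and $\xi$ refer to stage 0 unless another stage is specified.

### 5.1 A Mental Experiment: Exact Expectations

Let $R=\max\{G_0,Y^*\}$ and $X_0=R$. For $k\ge1$, define $X_k(C)$ as the expectation, over $\mathrm{Draw}_0(C)$ with children $C_1,C_2$, of
$$\begin{cases}X_k(C_1)+X_k(C_2)&\text{for a silent pivot,}\\ \max\{R(C),\,X_{k-1}(C_1)+X_{k-1}(C_2)\}&\text{for a loud pivot,}\\ R(C)&\text{for a leaf.}\end{cases}$$
Clearly $X_k\le F$ on regular boxes. Put $X=X_{b^{26}}(B_0)$. This value involves only a constant number of decisions on each branch.

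**Lemma 9** $F(B_0)-X\le(1-\eta)E$.

**Proof:** We exhibit one way to make the decisions. Write $m=\mu(B_0)$ and $\alpha=1/\ln^2K$. The *far* mass of $C$ is its mass outside $\mathrm{Near}_0(C)$. Call $C$ *poor* if its far mass is at least $\mu(C)/200$. A box that is light at any stage is poor.

Follow the tree of stage 0, and end a branch at the first box where one of the following occurs:

1. the box is settled;
2. the box is inadmissible, or $b^{26}$ loud splits have been made on the branch;
3. the draw is loud and the box is poor;
4. the draw is a loud pivot $x$ at a box that is not poor, and a coin with heads probability $\min\{1,r_C(x)/\alpha\}$ shows heads.

At a settled box every $X_k$ is at least $F-\mu/b$. At the other ends we take $R$.

By comparison with the coin, the loud splits that are made have regret at most $\alpha m$. The loud pivots at the ends have regret at most $K^4m$. By Lemma 4, the silent splits then have regret $\lesssim m/b$, and the loud draws have weight $\lesssim b^{25}m$. By Markov's inequality, the ends of type 2 have weight $\lesssim m/b$.

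Let $\Phi$ be the weight of the ends of type 1 plus the expected far mass of the other ends. Lemma 3 gives
$$F(B_0)-X\le m-\Phi+O(\alpha m).\tag{19}$$
We show that $\Phi=\Omega(m/\log K)$. For large $b_0$, the lemma then follows from (19) and (3).

If the ends of type 4 have weight below $m/2$, then types 1 and 3 give $\Phi\ge m/500$. Assume otherwise, and define
$$\varphi(r)=\ln\big(1+\min\{r,2K^4\}/\alpha\big),\qquad \chi(C)=\sum_{y\in I(C)}\mu(y)\varphi(r_C(y)).$$
By (11), a split at $x$ changes the total of $\chi$ by at least a gain minus a loss. The loss is
$$\frac4{3\alpha}\sum_y\mu(y)\min\{r_C(y),r_C(x)\}.$$
The gain is nonnegative. If both children have mass at most $\frac34\mu(C)$, it is at least $Q(C)/7$, where
$$Q(C)=\sum_{y:\,r_C(y)\le K^4}\mu(y)\min\{1,r_C(y)/\alpha\}.$$

Suppose that $C$ is admissible and not poor. No leaf can be drawn, and every point with $r_C\le K^4$ has mass $\mu_{\max}$. The points of $\mathrm{Near}_0(C)$ that give children of mass at most $\frac34\mu(C)$ have total mass at least $0.4\mu(C)$.

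By the proposal argument of Claim 8, a split at such a point is made with probability at least $1/3$. By the same argument, an end of type 4 has probability at most $Q(C)/(0.9\mu(C))$. The expected total gain is thus at least $1/24$ of the weight of the ends of type 4, and so at least $m/48$.

The losses at silent splits total $\lesssim m/(\alpha b)$ in expectation. A loud split is made only in a box that is not poor, so it loses at most
$$\frac4{3\alpha}\big(\rho_C(x)/200+\xi^3\mu(C)\big).$$
The expected total loss is therefore at most $m/140$.

It follows that the expected sum of $\chi$ over the ends is at least $m/80$. On the other hand, $\chi(C)$ is at most $\xi^3\mu(C)/\alpha$ plus $O(\log K)$ times the far mass of $C$. Hence $\Phi=\Omega(m/\log K)$. ∎

### 5.2 The Sublinear Algorithm

**Algorithm 1 ($\mathrm{Est}(B_0,E,\Delta)$)**

1. If $\Delta\le1/2$, sample $O(\Xi/\Delta)$ positions to distinguish at most $\Delta E$ points from more than $2\Delta E$ points. Return 1 in the first case and $\bot$ in the second.
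2. If $E<2b_0$, read all of $I(B_0)$ and solve the problem exactly.
3. If $\mathrm{Est}(B_0,4E,\Delta/2)=\bot$, return $\bot$.
4. If $\nu_0(B_0)>(1+4\eta)E$, return $\bot$.
5. Estimate $X$ within $\eta E/2$, and return the estimate minus $\eta E/2$.

A table entry is computed when it is first read, and is then remembered.

**Lemma 10** *Step 5 can be carried out with tables $\hat X_k$, $k\le b_0^{26}$, counted as part of stage 0. Except for $Y_i$, $Y^*$ and recursive calls, an entry of stage $i$ can be computed with probability $0.99$ using, in expectation, $b_j^{O(1)}$ direct reads of stage-$j$ tables for each $j\ge i$, and $b_h^{O(1)}$ other operations. These exponents do not depend on $b_0$ or $c^*$.*

**Proof:** **Simulating draws.** Let $e_i(C)$ be the probability that $\mathrm{Draw}_i(C)$ is loud. The kill coin gives $e_i\ge e_{i+1}/b_i^8$.

We show by downward induction that a draw makes $b_j^{O(1)}e_i(C)$ expected stage-$j$ reads. It begins with $b_i^{O(1)}$ draws of stage $i+1$ at $C$, and reads nothing else unless one of them is loud. In that event it uses $b_i^{O(1)}$ further reads, samples, draws and branches of trials in expectation. Indeed, a look-ahead has $b_i^{O(1)}$ boxes, and the expected sum of $e_{i+1}$ along a branch of a trial is at most $b_i^8$.

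The factors accumulated over the stages multiply to $\prod_{k\le j}b_k^{O(1)}=b_j^{O(1)}$. Following one branch of a trial or of a quiet run therefore meets the stated bounds.

**Estimating sums.** Consider the expected sum of terms attached to the boxes of such a tree at stage $i$. Suppose that the term at $u$ has absolute value at most $b_i^{O(1)}\mu(u)$, and that the number of terms on a branch has second moment $b_i^{O(1)}$.

Choose $y$ according to $\mu_i$, follow its branch, and add the terms multiplied by $\nu_i(C)/\nu_i(u)$. With $\mu_i$ in place of $\nu_i$ this estimate would be unbiased. Averaging $b_i^{O(1)}$ copies gives the accuracies that we need.

This estimates $g_z$ and then $\mathsf P^j\max_zzg_z$, and hence gives $\hat H$ once $\bar V$ is estimated. Lightness and troubled masses are estimated by direct sampling.

**Estimating $\bar V$.** The values $V_i(u)$ are too large to be averaged directly, so we average differences. Let $T_i(C)$ be the expected sum of $V_i$ over the ends of a full quiet run of stage $i$. We tabulate it within $b_i^{-500}\mu(C)$, starting from $T_h=V_h$.

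In a trial or a full quiet run of stage $i<h$, an *event* is a ring of the alarm or, absent a ring, a loud first draw of stage $i+1$. For an event at $u$, define two values:

- Its *old* value is $T_{i+1}(u)$ for a ring, and $V_{i+1}(u)$ otherwise.
- Its *new* value is $V_i(u)$ if the branch ends, and the sum of $T_{i+1}$ over the children otherwise.

Telescoping the one-step recurrence for $T_{i+1}$ gives
$$\mathbb E\sum_{\text{ends }u}V_i(u)=T_{i+1}(C)+\mathbb E\sum_{\rm events}(\text{new}-\text{old}).$$
The left side is $\bar V(C)$ for a trial, and $T_i(C)$ for a quiet run.

By (5) and Lemma 4(3), each difference has absolute value at most $K_i^{O(1)}\mu(u)$. Each event ends its branch with probability at least $b_i^{-8}$. The preceding method therefore applies. The errors in the table for $T_{i+1}$ contribute only $O(b_i^{8}b_i^{-510})\mu(C)$.

**Estimating $X$.** For $k\ge1$, the difference $X_k(C)-T_0(C)$ is an expected sum over the ends $u$ of a full quiet run. The term at $u$ is the value of the loud draw in the definition of $X_k$, minus $V_0(u)$. It lies in $[0,2K^3\mu(u)]$.

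Reading $\hat X_{k-1}$ in place of $X_{k-1}$, we obtain $|\hat X_k-X_k|\le kb_0^{-30}\mu$. For $k=b_0^{26}$ this is accurate enough for Step 5. ∎

**Proof of Theorem 2:** We use induction on the budget, which falls by a factor of at least $1+\eta$ in each recursive call.

**Correctness with acceptable tables.** Suppose that $B_0$ has $k$ points. Then $\min\{k,E\}\le M(B_0,E)\le k$ and $1\le F(B_0)\le k+1$. This justifies Step 1. Step 2 takes time polynomial in $\Xi$.

By Claim 1, the answer $\bot$ in Step 3 is acceptable, and otherwise $M(B_0,E)\le4\Delta E$. By (2), the answer $\bot$ in Step 4 is acceptable, and otherwise both (3) and $M(B_0,E)\le2\Delta E$ hold. Step 5 is then correct by Lemma 9.

**The number of entries.** Abort an attempt to compute an entry if, for some $j$, its stage-$j$ reads exceed $b_j$ times their bound. Abort it also if its other operations exceed $b_h$ times their bound. By Markov's inequality, an attempt still succeeds with probability $0.9$.

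For an entry of stage $j$, including a recursive call, make $b_j^{32}$ attempts. Use the majority to decide on $\bot$ or on a Boolean value, and otherwise take the median numerical answer. The failure probability becomes $\exp(-\Omega(b_j^{32}))$.

Apart from the $\hat X_k$, each stage has a constant number of tables, each reading only earlier ones. The nesting of the $\hat X_k$ contributes a factor $(b_0^{O(1)})^{b_0^{26}}\le\exp(b_0^{27})$. So, excluding reads made within Lemma 3, the call makes at most
$$\exp(b_0^{27})\,b_j^{c_1}\tag{20}$$
stage-$j$ reads. Here $c_1$ does not depend on $b_0$ or $c^*$. We fix $c^*=c_1+2$.

Including Lemma 3, the number of stage-$j$ reads is at most $\exp(b_0^{27})b_j^{O(1/\gamma)}\le\exp(b_j^{31})$.

**Admissibility.** Lemma 3 makes no draws. Every box at which we draw is obtained from $B_0$ by at most $b_0^{26}$ loud splits of stage 0, together with other splits. Each of the others was made silent by some stage $j$, or was tested in a trial of stage $j$. Such a split uses a stage-$j$ read and has regret at most $2K_j^4Eb_j^{-c^*}$.

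By (20), all these regrets sum to less than $\tilde E/8$. So, as long as the entries read are acceptable, every such box is admissible. The test of admissibility can therefore be omitted.

**Failure probability.** Give each entry its own independent coins. Imagine filling all tables in order, replacing each unacceptable result by an acceptable one. This yields fixed tables to which our analysis applies.

The actual execution agrees with these tables unless it reads an entry that needed replacement. Whether an entry is ever requested does not depend on its own coins. Hence this has probability at most
$$\sum_j\exp\big(b_j^{31}-\Omega(b_j^{32})\big)<0.1.$$

**Running time.** Now regard $b_0$ and $\gamma$ as constants. For a constant $c_2$, the call makes at most $b_j^{c_2}$ recursive calls with budget $\Delta/K_j$, for each $j\le h$. It also makes at most $b_0^{c_2}$ calls with budget $\Delta/(1+\eta)$ or $\Delta/2$.

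Since $\mu(C)\ge\eta E|I(C)|/|I(B_0)|$, a call made at stage $j$ has its parameter $\Xi$ increased by a factor of at most $b_j^{c_2}$. By the choice of $h$, all other work, including the calls with budget at most $1/2$, takes time at most $(4\Delta\Xi\log(n+2))^c$ for a constant $c$.

Choose $p\ge c+1$ so large that
$$b_0^{c_2(1+c)}(1+\eta)^{-p}+\sum_{j\ge0}b_j^{\,c_2(1+c)-\kappa p}\le\frac12 .$$
By induction, the remaining recursive calls take at most half of $(4\Delta)^p(\Xi\log(n+2))^c$. Since $4\Delta>2$, the other work takes at most the other half. This proves Theorem 2, and with it Theorem 1. ∎
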